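# Shattering in grids and the central limit theorem for U-processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $v(N)$ be the size of the largest set that a class of symmetric kernels of $m\ge2$ variables shatters inside a Cartesian grid with at most $N$ points. If the class is measurable and uniformly bounded and $v(N)=o(N^{1/(\lfloor m/2\rfloor+1)})$, then all the Hoeffding projections of its U-process satisfy the central limit theorem, under every law. Here $o$ cannot be replaced by $O$. We also ask when a measurable class of sets satisfies these limit theorems under all laws and with all weights in $L_p$, $2<p<\infty$. For each $m$, and apart from at most two values of $p$, we either give a necessary and sufficient Vapnik–Červonenkis condition or show that the growth of shattered sets cannot decide the question. The main tool extends Dudley's packing lemma to product measures: for classes of sets, growth exponent $\beta$ corresponds exactly to $L_1$ entropy exponent $\beta/(1-\beta)$.

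*Key words and phrases.* U-process, Gaussian chaos, Vapnik–Červonenkis class, product measure, metric entropy.

## 1. Introduction.

Throughout, $X_1,X_2,\dots$ are independent observations from a law $P$ on a measurable space $S$ whose points are measurable, and $\mathscr F$ is a class of symmetric measurable kernels on $S^m$. Hoeffding's decomposition of the associated U-process is

$$U_m^n(f):=\binom nm^{-1}\sum_{i_1<\dots<i_m\le n}f(X_{i_1},\dots,X_{i_m})=\sum_{k=0}^m\binom mk U_k^n(\pi_kf),\tag{1.1}$$

where $\pi_kf(x_1,\dots,x_k)=(\delta_{x_1}-P)\cdots(\delta_{x_k}-P)P^{m-k}f$. For square integrable kernels, the finite dimensional distributions of

$$\nu_{n,k}(f)=n^{k/2}U_k^n(\pi_kf)$$

converge to those of the Gaussian chaos $K_k(f)=J_k(\pi_kf)$. Here $J_k$ is the multiple Wiener–Itô integral over $(S,P)$. We write $\mathscr F\in\mathrm{CLT}_k(P)$ if, for each $j=1,\dots,k$, the processes $\nu_{n,j}$ converge in law in $l^\infty(\mathscr F)$ to a tight version of $K_j$. By (1.1), $\mathrm{CLT}_m(P)$ gives the limit law of the U-process, whatever its order of degeneracy.

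For $m=1$, a measurable class of sets satisfies the CLT for all $P$ if and only if it is a Vapnik–Červonenkis (VC) class [Dudley (1978), Durst and Dudley (1981)]. For $m\ge2$, following Nolan and Pollard (1988), Arcones and Giné (1993) obtained the degenerate CLT from random or uniform versions of the condition

$$\int_0^1\big(\log N(\varepsilon,\mathscr F,L_2(P^m))\big)^{m/2}\,d\varepsilon<\infty\tag{1.2}$$

on covering numbers. Their Corollary 5.7 gives $\mathrm{CLT}_m(P)$ for measurable VC-subgraph classes with square integrable envelope. Hypotheses of this kind also underlie Sherman (1994), de la Peña and Giné (1999), Chen and Kato (2020), Han (2022) and Minsker and Yao (2026). For classes of sets, (1.2) can hold uniformly in $P$ only if the class is VC (Remark 3.3). Our purpose is to determine how far the degenerate CLT extends beyond VC classes, and to prove converses.

A U-process evaluates its kernels on a product set, so we measure shattering inside product sets. A finite set $E\subset S^m$ is *shattered* by $\mathscr F$ if there are levels $t_e$ such that every subset of $E$ equals $\{e\in E:f(e)>t_e\}$ for some $f\in\mathscr F$. For indicators this is the usual notion. A *grid* is a product $B=A_1\times\dots\times A_m$ of nonempty finite sets. It is *$s$-dimensional* if at most $s$ factors have more than one point. Put

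$$v_s(N)=\max\{|E|:E\text{ is a shattered subset of an $s$-dimensional grid }B,\ |B|\le N\},$$

$$d_s=\sup_Nv_s(N),\qquad\beta_s=\limsup_{N\to\infty}\frac{\log^+v_s(N)}{\log N},\qquad\gamma_s=\frac{\beta_s}{1-\beta_s},$$

with $1/0=\infty$. Thus $d_m<\infty$ means that $\mathscr F$ is VC-subgraph. Likewise, $d_s<\infty$ means that the classes obtained by freezing $m-s$ variables are VC-subgraph with bounded index.

Our basic result, Theorem 4.1, is that a measurable class with envelope in $L_p(P^m)$, $2<p\le\infty$, belongs to $\mathrm{CLT}_k(P)$ whenever

$$\gamma_1+\dots+\gamma_k<1-2/p.\tag{1.3}$$

For a class $\mathscr C$ of symmetric sets, write $\mathscr C\in\mathrm{CLT}_{k,p}$ if $\{F1_C:C\in\mathscr C\}\in\mathrm{CLT}_k(P)$ for every $P$ and every symmetric $F\ge0$ in $L_p(P^m)$. In the other direction, Theorem 5.1 shows that this property implies $\gamma_k\le1-2/p$. For measurable classes and $m\ge2$, these two results have the following sharp consequences.

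1. A uniformly bounded class with $v_m(N)=o(N^{1/(\lfloor m/2\rfloor+1)})$ belongs to $\mathrm{CLT}_m(P)$ for all $P$. This is false with $O$ in place of $o$ (Corollary 4.3 and Theorem 6.2).

2. Let $p_m=2(m-1)/(m-2)$, with $p_2=\infty$. For $2\le p<p_m$, $\mathrm{CLT}_{m,p}$ is equivalent to $d_m<\infty$. For $m\ge3$ and $p_m<p<p_{m-1}$, it is equivalent to $d_{m-1}<\infty$. For $m\ge4$ and $p_{m-1}<p<\infty$, it is not determined by the orders of growth of $v_1,\dots,v_m$ (Theorem 5.2 and Corollary 6.4).

3. For unweighted classes of sets, $\mathrm{CLT}_2$ holds uniformly in $P$, in the sense of Section 5(b), if and only if $d_2<\infty$. If $m\ge3$, the same condition characterizes uniform $\mathrm{CLT}_3$ (Theorem 5.3).

Our necessary conditions concern all laws at once. We do not characterize the CLT for a single $P$, and the values $p=p_m,p_{m-1}$ are left open.

The key step is Theorem 3.1, which identifies $\gamma_m$ as the exact exponent of the $L_1$ entropy of a class of sets under product measures. The closest earlier results concern $d_1$. Livni and Mansour (2019) derived a uniform law of large numbers from $d_1<\infty$. Coregliano and Malliaris (2025) showed that this condition is equivalent to uniform boundedness of the covering numbers under product measures. Holzman, Moran and Shlimovich (2026) obtained quantitative bounds by discretizing on the grid spanned by a sample. Measuring a set by its intersections with grids is the idea behind Blei's combinatorial dimension [see Blei and Körner (1984)].

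Section 2 collects some tools, and Section 3 proves the entropy theorem. Sections 4 and 5 treat sufficient and necessary conditions, respectively. Section 6 contains the examples.

A class is called *measurable* if it is image admissible Suslin [Dudley (1984)]. This justifies our uses of Fubini's theorem. An *envelope* is a finite symmetric measurable $F$ with $|f|\le F$ for all $f\in\mathscr F$. We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|_{\mathscr F}$ for the supremum norm over $\mathscr F$. The letter $c$ denotes positive constants, not always the same.

## 2. Preliminaries.

The exponents $\gamma_s$ obey two elementary restrictions.

**LEMMA 2.1.** *Let $1\le r\le s\le m$.*

(a) *If $d_r=\infty$, then $v_r(N)\ge\lfloor N^{1/r}\rfloor$ for all $N$, and hence $\gamma_r\ge1/(r-1)$.*

(b) *If $d_r<\infty$, then $v_s(N)\le d_rN^{1-r/s}$, and hence $\gamma_s\le(s-r)/r$.*

PROOF. Any $L$ points of an $r$-dimensional grid lie in a subgrid with at most $L^r$ points. This gives (a). An $s$-dimensional grid with sides $n_1\le\dots\le n_s$ and at most $N$ points is the union of $n_1\cdots n_{s-r}\le N^{1-r/s}$ grids of dimension $r$. This gives (b). □

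Let $(X_i^{(j)})_i$, $j\le k$, be copies of the sample, and let $(\varepsilon_i^{(j)})_i$, $j\le k$, be Rademacher sequences, all independent. For $\mathbf i\in[n]^k$ put $X_{\mathbf i}=(X^{(1)}_{i_1},\dots,X^{(k)}_{i_k})$ and $\varepsilon_{\mathbf i}=\varepsilon^{(1)}_{i_1}\cdots\varepsilon^{(k)}_{i_k}$. We need the following standard form of randomization.

**PROPOSITION 2.2.** *If $\mathscr H$ is a measurable class of symmetric kernels with integrable envelope and $n\ge k$, then*

$$\mathbb E\|\nu_{n,k}\|_{\mathscr H}\le c(k)\,\mathbb E\Big\|n^{-k/2}\sum_{\mathbf i\in[n]^k}\varepsilon_{\mathbf i}\,P^{m-k}h(X_{\mathbf i})\Big\|_{\mathscr H}.$$

PROOF. With $\pi_kh$ in place of $P^{m-k}h$, and with the sum restricted to distinct indices, this is the inequality of de la Peña (1992) [Arcones and Giné (1993), Proposition 2.1]. Expanding $\pi_kh$ produces $2^k$ sums. Each is obtained from the sum for $P^{m-k}h$ by integrating out some of the samples, so Jensen's inequality applies.

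Finally, the indicator that $i_1,\dots,i_k$ are distinct is $k^k$ times the average, over all maps $\sigma:[n]\to[k]$, of $\prod_j1\{\sigma(i_j)=j\}$. For fixed $\sigma$, the restricted sum is a conditional expectation of the full sum, obtained by integrating out the unused signs. □

We also use two classical facts.

**(F1)** A class of sets that shatters at most $d$ points has at most $(N+1)^d$ traces on $N$ points. If it is measurable and $P_n$ is the empirical measure, then

$$\mathbb E\sup_{C,C'}|(P_n-P)(C\triangle C')|\le c(d)n^{-1/2}$$

[van der Vaart and Wellner (1996), Sections 2.6 and 2.14].

**(F2)** For polynomials of degree at most $m$ in Gaussian variables, with coefficients in a normed space, the $L_1$ and $L_2$ norms are equivalent up to constants depending only on $m$ [de la Peña and Giné (1999), Section 3.2]. By the Paley–Zygmund inequality, if $K_j$ has a bounded version on $\mathscr F$, then $\mathbb E\|K_j\|_{\mathscr F_0}$ is bounded over finite subclasses $\mathscr F_0$.

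## 3. Metric entropy under product measures.

In this section $\mathscr C$ is any class of measurable subsets of a product $S_1\times\dots\times S_m$. Let $D(\delta,\mathscr C,\mu)$ be the largest number of members of $\mathscr C$ whose pairwise distances $\mu(C\triangle C')$ are at least $\delta$.

**THEOREM 3.1.** (a) *Let $0\le\beta<1$, and suppose that $|E|\le A|B|^\beta$ whenever $\mathscr C$ shatters a subset $E$ of a grid $B$. For every $\gamma>\beta/(1-\beta)$ there is $c=c(m,A,\beta,\gamma)$ such that*

$$\log D(\delta,\mathscr C,\mu)\le c\,\delta^{-\gamma},\qquad0<\delta\le1,\tag{3.1}$$

*for all product probability measures $\mu$.*

(b) *Conversely, if* (3.1) *holds for all such $\mu$, then $|E|\le c'|B|^{\gamma/(1+\gamma)}$ for every shattered subset $E$ of a grid $B$.*

Dudley's proof of the packing lemma separates the sets by $N$ independent points. Such points span a grid of size $N^m$, which is too large here. We show that grids with only $N$ points are nearly as informative, provided that all shapes are allowed. As in Haussler (1995), we put a prior on the class.

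Let the $S_i$ be finite, let $\mu=\mu_1\times\dots\times\mu_m$, and let $\zeta$ be a random $\{0,1\}$-valued function on the product. A *message* is a finite-valued random variable $M$ defined jointly with $\zeta$, possibly on an enlarged probability space. With $H$ denoting Shannon entropy and $I$ mutual information, put

$$\rho(\zeta\mid M)=\int H(\zeta(x)\mid M)\,d\mu(x),\qquad\Psi_N(\zeta)=\inf_M\{I(\zeta;M)+N\rho(\zeta\mid M)\}.$$

Let $N$ be a power of 2. A *shape* of size $N$ is a vector $\mathbf n=(n_1,\dots,n_m)$ of powers of 2 with product $N$. There are at most $(1+\log_2N)^{m-1}$ such shapes. A random grid $B$ of shape $\mathbf n$ is formed by drawing $n_i$ points from $\mu_i$ for each $i$, independently of one another and of everything else. Repetitions are kept. Define

$$H_{\mathbf n}(\zeta)=H(\zeta|_B\mid B),\qquad\Phi_N(\zeta)=\sum_{\mathbf n\text{ of size }N}H_{\mathbf n}(\zeta).$$

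The conditional quantities $\Psi_N(\zeta\mid M)$, $H_{\mathbf n}(\zeta\mid M)$ and $\Phi_N(\zeta\mid M)$ are computed for the conditional law of $\zeta$ and then averaged over $M$.

**PROPOSITION 3.2.** *For every $\epsilon>0$ there is $c=c(m,\epsilon)$ such that, for all $\mu$, all $\zeta$ and all powers $N$ of 2,*

$$\Psi_N(\zeta)\le cN^\epsilon\,\Phi_N(\zeta).$$

PROOF. For $m=1$ take $M=(B,\zeta|_B)$, so that $I(\zeta;M)=\Phi_N$. By the chain rule, $\Phi_N$ is the sum of the conditional entropies of $N$ successively sampled values. These entropies are nonincreasing, and the next one is $\rho(\zeta\mid M)$. Hence $\Psi_N\le2\Phi_N$.

Now let $m\ge2$ and assume the result for $m-1$ variables. Fix $\alpha>0$. There is $Q=c(m,\alpha)N^\alpha\ge1$ such that, for $m-1$ variables and every power of two $j\le N$, we have $\Psi_j\le Q\Phi_j$ and there are at most $Q$ shapes of size $j$. Put $\eta=\Phi_N(\zeta)/N$. We may assume $\eta>0$, since otherwise $\Psi_N(\zeta)=0$. For $x\in S_1$ write $\zeta_x=\zeta(x,\cdot)$, and set

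$$\psi_j(M)=j^{-1}\int\Psi_j(\zeta_x\mid M)\,d\mu_1(x).$$

For a constant message $M_0$ and an arbitrary message $M$,

$$\psi_N(M_0)\le Q\eta,\qquad\rho(\zeta\mid M)\le\psi_1(M).\tag{3.2}$$

The first inequality uses the shapes with $n_1=1$. The second follows from

$$H(\zeta_x(y)\mid M)\le I(\zeta_x;W\mid M)+H(\zeta_x(y)\mid M,W).$$

We pass from $j=N$ to $j=1$ by the following step.

*Claim. If $j\le j'\le N$ are powers of 2 and $\psi_{j'}(M)<a$, then there is a message $M'$ with*

$$I(\zeta;M')\le I(\zeta;M)+(j'/j)Na,\qquad\psi_j(M')\le Q(\eta+Qa).\tag{3.3}$$

To prove it, choose for each $x$ a transition kernel that produces a message $W^x$ from $(\zeta_x,M)$, in such a way that

$$\int\big[I(\zeta_x;W^x\mid M)+j'\rho(\zeta_x\mid M,W^x)\big]\,d\mu_1(x)<j'a.\tag{3.4}$$

Let $n_1=N/j$, and draw $\xi_1,\dots,\xi_{n_1}$ from $\mu_1$, independently of one another and of $(\zeta,M)$. Let $W_t$ be produced by the kernel attached to $\xi_t$, with independent randomization for different $t$. Put

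$$M^t=(M,\xi_1,W_1,\dots,\xi_{t-1},W_{t-1}),\qquad1\le t\le n_1.$$

The pairs $(\xi_t,W_t)$ are conditionally independent given $(\zeta,M)$. Therefore, by (3.4),

$$I(\zeta;M^t)\le I(\zeta;M)+\sum_{u<t}I(\zeta;\xi_u,W_u\mid M)\le I(\zeta;M)+n_1j'a.$$

So every $M^t$ satisfies the first part of (3.3).

Fix a shape $\mathbf n'$ of size $j$ for the last $m-1$ variables, and let $B'$ be an independent random grid of that shape. Write $Y_t=\zeta_{\xi_t}|_{B'}$, $Y=(Y_1,\dots,Y_{n_1})$ and $Z=(M,\xi_1,\dots,\xi_{n_1},B')$. Each of the $j$ points of $B'$ has law $\mu_2\times\dots\times\mu_m$. Subadditivity of entropy and (3.4) therefore give

$$H(Y_t\mid Z,W_1,\dots,W_t)\le ja.$$

On the other hand, the chain rule gives

$$\sum_tI(Y_t;W_t\mid Z,W_1,\dots,W_{t-1})\le I(Y;W_1,\dots,W_{n_1}\mid Z)\le H(Y\mid Z)\le H_{(n_1,\mathbf n')}(\zeta).$$

Adding these bounds,

$$\sum_tH(Y_t\mid Z,W_1,\dots,W_{t-1})\le H_{(n_1,\mathbf n')}(\zeta)+Na.$$

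Since $(\xi_t,\dots,\xi_{n_1},B')$ is independent of $(\zeta,M^t)$, the $t$th term on the left equals $\int H_{\mathbf n'}(\zeta_x\mid M^t)\,d\mu_1(x)$. Sum over $\mathbf n'$ and divide by $n_1$. We find a value of $t$ for which

$$\int\Phi_j(\zeta_x\mid M^t)\,d\mu_1(x)\le j(\eta+Qa).$$

The induction hypothesis, applied to the conditional laws of $\zeta_x$ given $M^t$, proves the claim with $M'=M^t$.

Fix an integer $L$ and powers of two $N=j_0\ge j_1\ge\dots\ge j_L=1$ with $j_l/j_{l+1}\le2N^{1/L}$. Put $a_l=(3Q^2)^{l+1}\eta$. Starting from (3.2), the claim produces messages $M_l$ with $\psi_{j_l}(M_l)<a_l$. At the end,

$$\rho(\zeta\mid M_L)\le a_L,\qquad I(\zeta;M_L)\le2LN^{1+1/L}a_L.$$

Hence $\Psi_N\le(1+2LN^{1/L})(3Q^2)^{L+1}\Phi_N$. It remains to choose $L\ge2/\epsilon$ and $\alpha=\epsilon/(4L+4)$. □

Selecting a good conditioning by averaging a chain rule is a device familiar from correlation rounding [Raghavendra and Tan (2012)].

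PROOF OF THEOREM 3.1. (a) Let $C_1,\dots,C_D$ be $\delta$-separated. Replace each $\mu_i$ by the empirical measure of a large independent sample. The measure of any fixed set under the resulting product converges in probability to its $\mu$-measure. So we may assume that the $S_i$ are finite and that the sets are $\delta/2$-separated.

Let $\zeta$ be the indicator of one of these sets, chosen uniformly, and put $\beta'=\gamma/(1+\gamma)>\beta$. By (F1), $H_{\mathbf n}(\zeta)\le AN^\beta\log(N+1)$ for every shape of size $N$. Proposition 3.2 then gives $\Psi_N(\zeta)<c_1N^{\beta'}$, where $c_1\ge1$ depends only on $m,A,\beta,\gamma$. Take the least power of two $N$ with $c_1N^{\beta'-1}\le\delta/8$. We obtain a message with

$$I(\zeta;M)\le c\delta^{-\gamma},\qquad\rho(\zeta\mid M)\le\delta/8.$$

Let $\hat\zeta(x)$ be a most probable value of $\zeta(x)$ given $M$. The entropy of a Bernoulli variable with parameter $q$ is at least $q\wedge(1-q)$, so $\mathbb E\mu\{\hat\zeta\ne\zeta\}\le\delta/8$. With probability at least $1/2$ this distance is less than $\delta/4$, and then $\hat\zeta$ identifies $\zeta$. Fano's inequality yields $\log D\le2I(\zeta;M)+2\log2$.

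(b) By the Gilbert–Varshamov bound, $E$ has at least $e^{|E|/8}$ subsets any two of which differ in at least $|E|/4$ points. With $\mu$ uniform on $B$, (3.1) gives $|E|/8\le c(4|B|/|E|)^\gamma$. □

**REMARK 3.3.** A product of $m$ laws on $S$ is at most $m^mP^m$, where $P$ is their average. So, for a class of sets in $S^m$, $2\gamma_m$ is the infimum of those $\alpha>0$ for which

$$\sup_P\log N(\varepsilon,\mathscr C,L_2(P^m))=O(\varepsilon^{-\alpha}).$$

If the integral (1.2) is bounded uniformly in $P$, then $\gamma_m\le1/m$. Lemma 2.1(a) then forces $d_m<\infty$.

## 4. Sufficient conditions for the central limit theorem.

Given an envelope $F$, put $\varrho(f,g)=\frac12P^m(|f-g|/F)$, with $0/0=0$.

**THEOREM 4.1.** *Let $\mathscr F$ be a measurable class of symmetric kernels with envelope $F\in L_p(P^m)$, $2<p\le\infty$. Suppose that* (1.3) *holds for some $k\le m$. Then $\mathscr F\in\mathrm{CLT}_k(P)$. Moreover, the covering numbers of $(\mathscr F,\varrho)$ have finite bounds independent of $P$, and there are $c,\theta>0$, independent of $P$, such that*

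$$\mathbb E\sup_{\varrho(f,g)\le\delta}|\nu_{n,k}(f-g)|\le c\|F\|_p\,(\delta+n^{-1/2})^\theta,\qquad\delta>0,\ n\ge k.\tag{4.1}$$

The proof conditions on all but one Rademacher sequence and chains in one variable at a time. In this way the $s$th variable costs only the entropy of the sections in $s$ variables. For $G\subset[n]^s$, let $\lambda(G)=|G|/n^s$.

**LEMMA 4.2.** *Let $2<p<\infty$, and let $b_1,\dots,b_k,\theta>0$ satisfy $2\theta+b_1+\dots+b_k<1-2/p$. Let $\mathscr G$ be a class of subsets of $[n]^k$. Suppose that, for every $s\le k$ and every choice of the last $k-s$ indices, the class $\mathscr G'$ of sections in $[n]^s$ satisfies $\log D(\delta,\mathscr G',\lambda)\le A\delta^{-b_s}$ for $0<\delta\le1$. For $w:[n]^k\to\mathbb R$, put*

$$Z(G)=n^{-k/2}\sum_{\mathbf i\in G}\varepsilon_{\mathbf i}w(\mathbf i),\qquad\Lambda=\max_{G\ne G'\in\mathscr G}\frac{|Z(G)-Z(G')|}{\lambda(G\triangle G')^\theta},$$

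*with $\max\varnothing=0$. Then $\mathbb E\Lambda^p\le c\,n^{-k}\sum_{\mathbf i}|w(\mathbf i)|^p$, where $c$ depends only on $k,p,A,\theta$ and the $b_s$.*

PROOF. We use induction on $k$. For $k=0$ there is a single index and $\Lambda\le|w|$. For $k\ge1$ choose $\theta'$ with

$$2\theta+b_k<2\theta'<1-2/p-(b_1+\dots+b_{k-1}).$$

For $x\in[n]$, let $G_x$ be the section of $G$ at $i_k=x$. Let $Z_x$ and $\Lambda_x$ be the corresponding quantities of order $k-1$, with exponent $\theta'$. Then

$$Z(G)=n^{-1/2}\sum_x\varepsilon_x^{(k)}Z_x(G_x).$$

Put $\bar\Lambda=(n^{-1}\sum_x\Lambda_x^p)^{1/p}$. Since $2/(1-2\theta')\le p$, Hölder's inequality gives

$$\frac1n\sum_x\big(Z_x(G_x)-Z_x(G'_x)\big)^2\le\frac1n\sum_x\Lambda_x^2\,\lambda(G_x\triangle G'_x)^{2\theta'}\le\bar\Lambda^2\lambda(G\triangle G')^{2\theta'}.$$

Condition on the first $k-1$ Rademacher sequences. The increments of $Z$ are then sub-Gaussian with parameter $\bar\Lambda\lambda(G\triangle G')^{\theta'}$.

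For $j\ge0$ let $\mathscr G_j$ be a maximal $2^{-j}$-separated subclass of $\mathscr G$. Let $\Delta_j$ be the largest absolute increment of $Z$ over pairs in $\mathscr G_j\cup\mathscr G_{j+1}$ at distance at most $3\cdot2^{-j}$. The sub-Gaussian maximal inequality bounds the conditional $L_p$ norm of $\Delta_j$ by $c\bar\Lambda2^{-j(\theta'-b_k/2)}$.

If $2^{-j-1}<\lambda(G\triangle G')\le2^{-j}$, chaining from level $j$ gives $|Z(G)-Z(G')|\le3\sum_{l\ge j}\Delta_l$. Hence $\Lambda\le c\sum_l2^{l\theta}\Delta_l$. As $\theta<\theta'-b_k/2$, the conditional $L_p$ norm of $\Lambda$ is at most $c\bar\Lambda$. Integrate and apply the induction hypothesis to each $\Lambda_x$. □

PROOF OF THEOREM 4.1. Since (1.3) is strict, we may assume $p<\infty$. Let $U$ be the uniform law on $[-1,1]$, and put

$$G_f=\{(x,t)\in S^m\times[-1,1]:f(x)>tF(x)\}.$$

Then

$$(f-g)(x)=2F(x)\int(1_{G_f}-1_{G_g})(x,t)\,dU(t),\qquad\varrho(f,g)=(P^m\times U)(G_f\triangle G_g).\tag{4.2}$$

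For fixed $t$, every set shattered by the sections of the $G_f$ is shattered by $\mathscr F$.

By Lemma 2.1(a), $d_1<\infty$. The sets $G_f$ shatter at most $d_1\vee1$ points on any axis-parallel line, because their sections in the variable $t$ are nested. By the counting in Lemma 2.1(b), Theorem 3.1 applies to them with $\beta=m/(m+1)$. This bounds the covering numbers for $\varrho$.

Choose $b_s>\gamma_s$ and $\theta>0$ as in Lemma 4.2, and let $R=P^{m-k}\times U$. Fix the samples and a point $z=(y,t)\in S^{m-k}\times[-1,1]$. Consider

$$w(\mathbf i)=F(X_{\mathbf i},y),\qquad G_{f,z}=\{\mathbf i\in[n]^k:(X_{\mathbf i},y,t)\in G_f\}.$$

Theorem 3.1, applied in $s$ variables to products of empirical measures, verifies the hypothesis of Lemma 4.2. The constant $A$ does not depend on the samples or on $z$. The resulting variables $\Lambda_z$ therefore satisfy

$$\mathbb E\int\Lambda_z^p\,dR(z)\le c\|F\|_p^p.\tag{4.3}$$

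Let $P_n^{(j)}$ be the empirical measure of the $j$th sample, and put

$$\varrho_n(f,g)=(P_n^{(1)}\times\dots\times P_n^{(k)}\times R)(G_f\triangle G_g).$$

By (4.2), the Cauchy–Schwarz inequality and the concavity of $u\mapsto u^{2\theta}$,

$$\begin{aligned}\Big|n^{-k/2}\sum_{\mathbf i}\varepsilon_{\mathbf i}P^{m-k}(f-g)(X_{\mathbf i})\Big|&\le2\int\Lambda_z\,\lambda(G_{f,z}\triangle G_{g,z})^\theta\,dR(z)\\&\le2\Big(\int\Lambda_z^2\,dR\Big)^{1/2}\varrho_n(f,g)^\theta.\end{aligned}\tag{4.4}$$

To compare $\varrho_n$ with $\varrho$, replace the empirical measures by $P$ one at a time. At each step, condition on the other samples, take the supremum inside the integral over the other variables, and apply (F1) to the one-variable sections. This gives

$$\mathbb E\sup_{f,g}|\varrho_n(f,g)-\varrho(f,g)|\le cn^{-1/2}.\tag{4.5}$$

Proposition 2.2, (4.3)–(4.5) and the Cauchy–Schwarz inequality yield (4.1).

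Finite dimensional convergence, total boundedness and asymptotic equicontinuity imply that $\nu_{n,k}$ converges in law to a tight limit [see Arcones and Giné (1993), (1.7)]. Condition (1.3) is inherited by smaller values of $k$, which completes the proof. □

**COROLLARY 4.3.** *Let $\mathscr F$ be a measurable class of symmetric kernels with envelope in $L_p(P^m)$, $2<p\le\infty$, and let $k\le m$. Each of the following conditions implies* (1.3), *and hence $\mathscr F\in\mathrm{CLT}_k(P)$.*

(a) *$p=\infty$ and $v_k(N)=o(N^{1/(\lfloor k/2\rfloor+1)})$.*

(b) *For some integer $1\le r\le k$, $v_k(N)=O(N^{1/(r+1)})$ and $k<2r(1-1/p)$.*

(c) *For some integer $1\le r\le k$, $d_r<\infty$ and $(k-r)(k-r+1)<2r(1-2/p)$.*

PROOF. (a) Put $r=\lfloor k/2\rfloor+1$. Lemma 2.1(a) gives $d_r<\infty$, so $\gamma_s=0$ for $s\le r$. This settles $k\le2$. For $k\ge3$ we have $\gamma_{r+1}\le1/r$ by Lemma 2.1(b), and $\gamma_s\le1/(r-1)$ for $s\le k$ by hypothesis. Since $k-r\le r-1$,

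$$\gamma_1+\dots+\gamma_k\le\frac1r+\frac{r-2}{r-1}<1.$$

(b) Again $d_r<\infty$, and $\gamma_s\le1/r$ for $r<s\le k$. The sum is at most $(k-r)/r<1-2/p$.

(c) Sum the bounds of Lemma 2.1(b). □

Theorem 6.2 shows that (a) is optimal. It also shows that, for $r<k=m$, the conclusion of (b) can fail as soon as $k>2r(1-1/p)$.

## 5. Necessary conditions.

In this section $\mathscr C$ is a class of symmetric measurable subsets of $S^m$.

**(a) *Weighted classes.*** The next theorem extends the converse of Durst and Dudley (1981). As in their work, the obstruction is a single discrete law built from a sequence of shattered sets.

**THEOREM 5.1.** *Let $2\le p\le\infty$ and $k\le m$. If $\mathscr C\in\mathrm{CLT}_{k,p}$, then*

$$v_k(N)=O\big(N^{(p-2)/(2p-2)}\big),$$

*where the exponent is $1/2$ for $p=\infty$. In particular, $\gamma_k\le1-2/p$.*

PROOF. Fix a discrete $P$. On the Banach space of symmetric functions in $L_p(P^m)$, define

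$$T(F)=P^m|F|+\sum_{j=1}^k\ \sup_{\mathscr C_0\subset\mathscr C\text{ finite}}\mathbb E\max_{C\in\mathscr C_0}|K_j(F1_C)|.$$

This is a lower semicontinuous seminorm. It is finite by the hypothesis and (F2), applied to $F^+$ and $F^-$. By the uniform boundedness principle, $T(F)\le c_P\|F\|_p$ for some $c_P<\infty$.

Let $E$ be a nonempty shattered subset of a $k$-dimensional grid $B$. By symmetry we may assume $B=A_1\times\dots\times A_k\times\{y\}$ with $y\in S^{m-k}$. Let $P_B$ be the average of the uniform laws on the $m$ factors of $B$. Suppose that $P\ge aP_B$ for some $a>0$.

The points of $E$ lie in distinct orbits under permutation of the coordinates. Let $h_e$ be the indicator of the orbit of $e$, and put

$$F=\sum_{e\in E}P^m\{e\}^{-1/p}h_e,\qquad\text{so that}\quad\|F\|_p\le(m!\,|E|)^{1/p}.$$

Every partial sum of this expression has the form $F1_C$. Separating positive and negative terms gives

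$$\sup_C|K_j(F1_C)|\ge\tfrac12\sum_{e\in E}P^m\{e\}^{-1/p}|K_j(h_e)|.$$

By (F2), $\mathbb E|K_j(h_e)|\ge c\|\pi_jh_e\|_2$. For $e=(x,y)$, Hoeffding's decomposition of $P^{m-k}h_e$ gives

$$\sum_{j=0}^k\binom kj\|\pi_jh_e\|_2\ge\|P^{m-k}h_e\|_2\ge P^k\{x\}^{1/2}P^{m-k}\{y\}.$$

The term $j=0$ is accounted for by $P^m|F|$. Consequently

$$T(F)\ge c\sum_{(x,y)\in E}P^k\{x\}^{1/2-1/p}P^{m-k}\{y\}^{1-1/p}\ge c\,(a/m)^m|E|\,|B|^{1/p-1/2}.$$

We conclude that

$$|E|^{1-1/p}|B|^{1/p-1/2}\le c(m)\,c_P\,a^{-m}.\tag{5.1}$$

Suppose that the left side of (5.1) is unbounded over all pairs $(E,B)$. Choose $(E_l,B_l)$ for which it exceeds $l2^{lm}$, and take $P=\sum_{l\ge1}2^{-l}P_{B_l}$. Then (5.1) with $a=2^{-l}$ fails for large $l$. So the left side is bounded, which is the assertion. □

Lemma 2.1 leaves gaps in the possible values of the exponents. When $1-2/p$ falls in such a gap, Theorems 4.1 and 5.1 give the same condition. Recall that $p_k=2(k-1)/(k-2)$, so that $1-2/p_k=1/(k-1)$.

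**THEOREM 5.2.** *Let $\mathscr C$ be measurable and let $2\le k\le m$.*

(a) *If $2<p<p_k$, then $\mathscr C\in\mathrm{CLT}_{k,p}$ if and only if $d_k<\infty$. When $k=m$, this also holds for $p=2$.*

(b) *If $k\ge3$ and $p_k<p<p_{k-1}$, then $\mathscr C\in\mathrm{CLT}_{k,p}$ if and only if $d_{k-1}<\infty$.*

PROOF. Every set shattered by $\{F1_C\}$ is shattered by $\mathscr C$.

In (a), $d_k<\infty$ makes the sum in (1.3) vanish. For $p=2$ and $k=m$, sufficiency is Corollary 5.7 of Arcones and Giné (1993). Conversely, Theorem 5.1 gives $\gamma_k<1/(k-1)$, and so $d_k<\infty$ by Lemma 2.1(a).

In (b), $d_{k-1}<\infty$ bounds the sum in (1.3) by $1/(k-1)<1-2/p$. Conversely, Theorem 5.1 at order $k-1$ gives $\gamma_{k-1}<1/(k-2)$, and so $d_{k-1}<\infty$. □

**(b) *Unweighted classes.*** Without weights, $\mathrm{CLT}_2(P)$ can hold for every $P$ although $d_2=\infty$. Proposition 6.3 with $r=1$ gives an example. A converse is recovered by requiring tightness to be uniform in $P$.

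We say that $\mathscr C$ satisfies $\mathrm{CLT}_k$ *uniformly in $P$* if for each $\epsilon>0$ there are integers $D$ and $n_0$ with the following property. For every $P$ there is a map $\tau:\mathscr C\to\mathscr C$ with at most $D$ values such that

$$\mathbb E^*\sup_C|\nu_{n,j}(1_C-1_{\tau C})|\le\epsilon,\qquad n\ge n_0,\ 1\le j\le k.\tag{5.2}$$

This is the uniform form of the finite dimensional approximation criterion. It implies $\mathrm{CLT}_k(P)$ for every $P$.

**THEOREM 5.3.** *For measurable $\mathscr C$ and $m\ge2$, the following are equivalent.*

(i) *$d_2<\infty$.*

(ii) *$\mathscr C$ satisfies $\mathrm{CLT}_{3\wedge m}$ uniformly in $P$.*

(iii) *$\mathscr C$ satisfies $\mathrm{CLT}_2$ uniformly in $P$.*

PROOF. Under (i), the sum in (1.3) is at most $1/2$ for $k\le3$. So Theorem 4.1 with $F=1$ gives (ii). Clearly (ii) implies (iii).

Assume (iii) and $d_2=\infty$. A shattered subset of a two-dimensional grid defines a graph on $S$, possibly with loops. A graph with enough edges contains either a large star or many disjoint edges. Hence, for every $L$, there is a shattered set $\{(e_l,y):l\le L\}$ with $e_l\in S^j$, $y\in S^{m-j}$ and $j\in\{1,2\}$, such that different $e_l$ have no entry in common. Let $V$ be the uniform law on their entries.

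Consider a finitely supported $P\ge V/2$, with masses $q_x$. For independent standard normal variables $g_x$ we can write

$$K_1(f)=\sum_xq_x^{1/2}\pi_1f(x)g_x,\qquad K_2(f)=\sum_{x,x'}(q_xq_{x'})^{1/2}\pi_2f(x,x')(g_xg_{x'}-1_{x=x'}).$$

Define independent Rademacher variables $\sigma_l$ as follows.

- If $e_l=a$, let $\sigma_l$ be the sign of $g_a$.
- If $e_l=(a,b)$ with $a\ne b$, let it be the sign of $g_ag_b$.
- If $e_l=(a,a)$, let it be the sign of $|g_a|$ minus the median of $|g_a|$.

By symmetry and independence,

$$\mathbb E[K_j(f)\mid\sigma]=\sum_lc_l\sigma_l\,\pi_jf(e_l),\qquad c_l\ge c/L,$$

where the $c_l$ do not depend on $f$. Let $n\to\infty$ in (5.2), and then apply Jensen's inequality and the contraction principle. The $D$ values of $\tau$ can be handled one at a time by their variances. We get

$$\mathbb E\sup_C\Big|L^{-1}\sum_l\sigma_l\,\pi_j1_C(e_l)\Big|\le c(\epsilon+DL^{-1/2}).\tag{5.3}$$

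If $j=2$, the same argument gives this bound for $\pi_1$ at the first entries of the $e_l$, and also at their second entries. The constant $P^m1_C$ contributes at most $L^{-1/2}$. So (5.3) remains true with $P^{m-j}1_C$ in place of $\pi_j1_C$.

The form $(Q_1,\dots,Q_{m-j})\mapsto(Q_1\times\dots\times Q_{m-j})1_C(e_l,\cdot)$ is symmetric and multilinear. Evaluate it at the measures $\delta_{y_i}=2\cdot\frac12(\delta_{y_i}+V)-V$, expand, and apply the polarization identity. This expresses $1_C(e_l,y)$ as a linear combination of values $P^{m-j}1_C(e_l)$. The coefficients depend only on $m-j$. The laws $P$ are finitely supported, dominate $V/2$, and do not depend on $C$ or $l$. Therefore

$$\mathbb E\sup_C\Big|L^{-1}\sum_l\sigma_l1_C(e_l,y)\Big|\le c(m)(\epsilon+DL^{-1/2}).$$

By shattering, the left side is at least $1/2$. Taking $\epsilon$ small and then $L$ large gives a contradiction. □

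## 6. Examples.

**(a) *Optimality of the exponents.*** We need large subsets of $[q]^m$ whose small subsets span large grids. Random sets were used for a related purpose by Blei and Körner (1984).

**LEMMA 6.1.** *Let $1\le r<m$. There is $c>0$ such that, for every large $q$, some $E_q\subset[q]^m$ has the following properties.*

(i) *$|E_q|\ge cq^{m-r}$.*

(ii) *Distinct points of $E_q$ agree in fewer than $m-r$ coordinates.*

(iii) *If $u\le q$, every grid containing $u$ points of $E_q$ has at least $cu^{r+1}$ points.*

PROOF. Put $t=m-r$. Select the points of $[q]^m$ independently with probability $aq^{-r}$, where $a>0$ is a small constant.

Let $u\le q$, and let $T\subset[m]$ have $j>t$ elements. The points of $[q]^T$ belong to the projection of the selected set independently, each with probability at most $aq^{t-j}$. Consider nonempty sets $A_i\subset[q]$, $i\in T$, with

$$|A_i|\le u/(2m),\qquad\prod_{i\in T}|A_i|\le u^{1+j-t}.\tag{6.1}$$

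The probability that their product contains $u$ projected points is at most

$$\big(ea(u/q)^{j-t}\big)^u\le(eau/q)^u.$$

There are at most $2^m(2emq/u)^{u/2}$ choices of $T$ and $(A_i)$. The probability that such a configuration exists for some $u\le q$ is therefore at most $2^m\sum_{u\ge1}(ea\sqrt{2em})^u$. This is below $1/4$ for small $a$.

The expected number of ordered pairs of distinct selected points that agree in at least $t$ coordinates is at most $\binom mta^2q^t$. For small $a$ and large $q$, Markov's and Chebyshev's inequalities now give an outcome with at least $aq^t/2$ points, at most $aq^t/4$ such pairs, and no configuration as above. Delete all points that occur in such pairs. The remaining set $E_q$ satisfies (i) and (ii).

Suppose that $A_1\times\dots\times A_m\subset[q]^m$ contains $u\le q$ points of $E_q$. Let $T=\{i:|A_i|\le u/(2m)\}$, enlarged to $t$ elements if it has fewer. By (ii), projection onto the coordinates in $T$ is injective on $E_q$. It follows that

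$$\prod_{i\in T}|A_i|\ge u^{1+|T|-t}.$$

This is immediate when $|T|=t$, and otherwise it follows from the exclusion of (6.1). Each of the other $m-|T|$ factors exceeds $u/(2m)$, which proves (iii). □

Take $S=[0,1]$. Let $z=(z_{i,x})$, $(i,x)\in[m]\times[q]$, be points of $S$ that increase strictly in the lexicographic order of $(i,x)$. Let $C(q,z)$ consist of all permutations of the vectors

$$(z_{1,x_1},\dots,z_{m,x_m}),\qquad x\in E_q.$$

Let $\mathscr C_{m,r}$ be the class of all these finite sets, for all large $q$ and all $z$. It has a jointly Borel parametrization, so it is measurable.

**THEOREM 6.2.** *For $1\le r<m$, the class $\mathscr C_{m,r}$ satisfies*

$$d_r<\infty,\qquad v_s(N)\asymp N^{1/(r+1)}\quad\text{for }r<s\le m.\tag{6.2}$$

(a) *If $m\ge2r$ and $P$ is Lebesgue measure, then $\mathscr C_{m,r}\notin\mathrm{CLT}_m(P)$.*

(b) *If $2\le p<\infty$ and $m>2r(1-1/p)$, then there are a discrete $P$ and a symmetric $F\ge0$ in $L_p(P^m)$ such that $K_m(F1_C)$, $C\in\mathscr C_{m,r}$, has no bounded version.*

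PROOF. Let $E$ be a shattered subset of a grid $B$, with $|E|=u$. Its points have at most $mu$ distinct entries. Since $z$ is increasing, the trace of $C(q,z)$ on $E$ is determined by which of these entries occur in $z$ and which positions of $z$ they fill. So each $q$ contributes at most $\binom{mq+mu}{mq}$ traces.

Fix a small $\kappa=\kappa(m)\le1/(2\,m!)$. For large $u$, the values $q\le\kappa u$ contribute altogether at most

$$u\big(e(1+1/\kappa)\big)^{m\kappa u}<2^{u-1}$$

traces. Hence some subset of $E$ with at least $u/2$ points lies in a set $C(q,z)$ with $q>\kappa u$. Among these points, $\lceil\kappa u\rceil\le q$ have their entries in the same order. Lemma 6.1(iii) gives $|B|\ge cu^{r+1}$. Thus $v_m(N)=O(N^{1/(r+1)})$, and $d_r<\infty$ by Lemma 2.1(a).

Next take $2mq$ points of $S$ and split them, in increasing order, into consecutive pairs $z_{i,x}<z'_{i,x}$. Given $A=A_1\times\dots\times A_m\subset[q]^m$, replace $z_{i,x}$ by $z'_{i,x}$ whenever $x\notin A_i$. This produces a member $C_A$ of the class. Its intersection with $C(q,z)$ corresponds to $E_q\cap A$.

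By Lemma 6.1(i), at least $cq$ points of $E_q$ share their last $m-r-1$ coordinates. By (ii), their first coordinates are distinct, so the sets $C_A$ shatter the corresponding points. Therefore $d_{r+1}=\infty$, and Lemma 2.1(a) completes the proof of (6.2).

(a) Every $C$ in the class is finite, so $\pi_m1_C=1_C$ and $K_m(1_C)=0$. Take $q=\lfloor n/m\rfloor$, and let $z$ consist of the $mq$ smallest observations. Then, almost surely,

$$\sup_C\nu_{n,m}(1_C)\ge n^{m/2}\binom nm^{-1}|E_q|\ge cn^{m/2-r}.$$

This does not tend to zero.

(b) Choose large integers $q_1<q_2<\cdots$ and disjoint sets $S_l\subset S$ of $2mq_l$ points, paired as above. For a given $l$, write $q=q_l$. Let $P$ give mass $b=2^{-l}/(2mq)$ to each point of $S_l$, and let $F=q^{r/p}$ on the corresponding set $C(q,z)$. Put $F=0$ off the union of these sets. By Lemma 6.1(ii), $|E_q|\le q^{m-r}$, so $P^mF^p\le\sum_l2^{-l}$.

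Fix $l$. The functions

$$\phi_{i,x}=(2b)^{-1/2}\big(1_{\{z_{i,x}\}}-1_{\{z'_{i,x}\}}\big)$$

are centered and orthonormal. Hence the variables $g_{i,x}=J_1(\phi_{i,x})$ are independent and standard normal. Conditioning a multiple integral on them amounts to projecting its kernel, in each variable, onto the span of the $\phi_{i,x}$. Thus

$$\mathbb E[K_m(F1_{C_A})\mid g]=m!\,q^{r/p}(b/2)^{m/2}\sum_{x\in E_q\cap A}g_{1,x_1}\cdots g_{m,x_m}.$$

Apply Jensen's inequality and take $A_i=\{x:g_{i,x}>0\}$. We obtain

$$\mathbb E\max_A|K_m(F1_{C_A})|\ge c\,2^{-lm/2}q_l^{\,m/2-r+r/p}.$$

The exponent of $q_l$ is positive. If $q_l$ grows fast enough, the right side is unbounded, and (F2) gives the conclusion. □

Taking $r=\lfloor m/2\rfloor$ in (a) shows that $o$ cannot be replaced by $O$ in Corollary 4.3(a), for any $k=m\ge2$.

**(b) *A class with the same growth that satisfies the CLT.*** Let $S=\{0,1,2,\dots\}$ and $1\le r<m$. For $l\ge1$, let $O_l\subset S^m$ be the set of vectors with $r+1$ entries equal to $l$ and all other entries equal to 0. Let $\mathscr C'_{m,r}$ be the class of finite unions of the sets $O_l$.

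**PROPOSITION 6.3.** *The class $\mathscr C'_{m,r}$ satisfies* (6.2). *It belongs to $\mathrm{CLT}_{m,p}$ whenever $1-2/p\ge1/r$.*

PROOF. Any $u$ vectors from distinct sets $O_l$, with their zeros in the same places, are shattered and span a grid of $u^{r+1}$ points. There are at most $2^m$ placements of the zeros. Together with Lemma 2.1(a), this gives (6.2).

By Hölder's inequality, applied twice,

$$\sum_l\|F1_{O_l}\|_2\le c\|F\|_p\Big(\sum_lP\{l\}^{(r+1)(p-2)/(2p-2)}\Big)^{1-1/p}.$$

The exponent of $P\{l\}$ is at least 1, so the series converges. Moreover, for $j\le m\le n$,

$$\mathbb E\sum_{l>L}|\nu_{n,j}(F1_{O_l})|\le c\sum_{l>L}\|F1_{O_l}\|_2.$$

The processes are thus approximated, uniformly in $n$, by finite dimensional ones, and the CLT follows. □

In particular, the bound in Theorem 5.1 is attained when $k=m$ and $1-2/p=1/r$.

**COROLLARY 6.4.** *Let $m\ge4$ and $p_{m-1}<p<\infty$. There are two measurable classes of symmetric sets whose functions $v_s$ have the same order of growth for every $s\le m$, and of which exactly one belongs to $\mathrm{CLT}_{m,p}$.*

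PROOF. Let $r$ be the least integer with $1/r<1-2/p$. Then $2\le r\le m-2$, and

$$1-\frac2p\le\frac1{r-1}\le\frac2r\le\frac{m-r}r.$$

The first inequality is strict if $r=2$, and the second is strict if $r\ge3$. Hence $m>2r(1-1/p)$. Now compare $\mathscr C_{m,r}$ with $\mathscr C'_{m,r}$. □

**(c) *Partitions with arbitrarily many cells.*** Let $\mathscr A$ be a countable VC class of measurable subsets of $S$ that contains arbitrarily large families of disjoint nonempty sets. Rectangles with rational vertices in $\mathbb R^d$ are an example. Let $\mathscr C$ consist of the sets $\bigcup_{A\in\Pi}A^m$, where $\Pi$ ranges over the finite disjoint subfamilies of $\mathscr A$. The U-process records the proportion of $m$-tuples of observations that fall in a common cell.

This class shatters arbitrarily large subsets of the diagonal, so $d_m=\infty$. Freezing one variable leaves either a set $A^{m-1}$ or the empty set, so $d_{m-1}<\infty$. For $m\ge3$, Corollary 4.3(c) and Theorem 5.2(a) show that $\mathscr C\in\mathrm{CLT}_{m,p}$ if $p>p_m$, and $\mathscr C\notin\mathrm{CLT}_{m,p}$ if $2\le p<p_m$.
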